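\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{definition}{\it Definition}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\LS}{LS}

\begin{document}

\title{Fundamental Limits of Causal Discovery by Regression:\\ Entropy Is the Only Universally Consistent Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many causal discovery methods regress each variable on its candidate predecessors and minimize a sum of residual scores. We determine exactly when such a score is minimized by the causal order in every additive noise model. Under mild regularity, this happens if and only if the score dominates a nondecreasing affine function of differential entropy and equals it at the noise laws. Thus entropy is the only nontrivial score that works for all noise laws, and nonparametric least squares with identically distributed noise works only for Gaussian noise. We also find the exact worst-case value of every score. For least squares it is the entropy power of the noise, and linear models already approach it. On any graph with weak linear edges and identically distributed non-Gaussian noise, least squares ranks the causal orders last.
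\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{dditive} noise models make causal directions learnable from observational data \cite{Shimizu,Hoyer,Peters}. In such a model, each variable is a function of its causes plus independent noise. A standard way to learn one is to choose an order, regress each variable on those before it, measure the size of each residual, and minimize the total. This raises a question that comes before sample size or computation. With unlimited data, unrestricted regression, and exact optimization, which measures of size select the causal order?

For linear regression, the classical answer is due to Loh and B\"uhlmann \cite{Loh}. In a linear model with equal noise variances, the true graph minimizes the total squared error, whatever the noise distribution. This result supports the least-squares objective of NOTEARS \cite{Zheng18}, which was later combined with neural network regression \cite{Zheng20}. Equal variances also identify the order in nonlinear models, through a greedy procedure that works for any noise distribution \cite{Gao}. To our knowledge, it has remained open for which noise laws the \emph{minimizer} of nonparametric least squares is correct. The familiar failures of this objective come from unequal variances \cite{Loh,Reisach}.

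For other scores there are sufficient conditions and counterexamples. The sum of residual entropies is consistent \cite{Kpotufe,Nowzohour,Mooij}, and so is the sum of log-variances under Gaussian noise \cite{CAM}. Methods that assume Gaussian noise can fail without it \cite{Schultheiss,Montagna}. The closest result to ours is that of Schultheiss and B\"uhlmann \cite{Schultheiss}: in a linear model, the log-variance score prefers a wrong order whenever a regression in that order is nonlinear. Their argument uses the fact that linear regressions give all orders the same log-variance score. It does not apply to least squares, under which linear regressions strictly favor the causal orders.

In this paper we give a necessary and sufficient condition, for every family of noise laws and every upper semicontinuous score that is bounded above by a moment. The reason behind it is a converse to the chain rule. The chain rule says that no order can reduce the total entropy of the residuals. We prove that, as the number of variables grows, \emph{there is no other constraint}: any residual laws with enough entropy can be approximated in the reverse order of some model. This yields the exact worst-case value of every score and the uniqueness of entropy.

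We then show that least squares fails inside the very model class of \cite{Loh}, once the regressions are allowed to be nonlinear. On any graph with weak linear edges and any common non-Gaussian noise law, every wrong order beats the causal orders. If the noise has finite Fisher information and fourth moment, a suitably penalized score returns the true graph with every edge reversed. Over all linear models, the worst-case ratio between the best score and the causal score is exactly the entropy power of the noise divided by its variance.

Section~II fixes the setting. Section~III constructs models with prescribed reverse residuals, and Section~IV characterizes the consistent scores. Section~V treats least squares in linear models. Section~VI concludes.

Several ingredients come from elsewhere. Lower bounds on prediction error through conditional entropy appear in \cite{Kanter,Shepp} for moving averages. For general processes and $\mathcal{L}_p$ losses they are given, with their equality conditions, by Fang and Zhu \cite{Fang}. Our lower bounds use that argument, and the matching constructions are what is new. Section~III uses last-in-first-out arithmetic coding \cite{Duda,Townsend}, and the use of actions to carry such messages is familiar from \cite{Gossner}. Deducing uniqueness of entropy from convertibility follows the pattern of \cite{Lieb}. Section~V uses the recursion of polar codes \cite{Arikan}, a regression characterization of the normal law of the kind studied in \cite{KLR}, diagonal layering \cite{Foschini}, and an equalization step akin to \cite{GMD}. For random Gaussian projections, a conditional central limit theorem related to Proposition~\ref{prop:polar} is proved in \cite{Reeves}.

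\section{Preliminaries}

Logarithms are natural, and functions are measurable. Fix $p\ge1$. Let $\cP_p$ be the set of mean-zero laws $\mu$ on $\R$ with $m_p(\mu)=\int|t|^p\,d\mu<\infty$, equipped with the Wasserstein distance $W_p$. We use the following standard facts \cite{Villani}. This space is Polish, and $W_p^p$ is convex. Convergence in $W_p$ is equivalent to convergence of the integrals of all continuous functions that are $O(1+|t|^p)$. A set with uniformly integrable $p$th moments is relatively compact.

We write $h$ for differential entropy, with $h(\mu)=-\infty$ if $\mu$ has no density, and $H$ for discrete entropy. Put
\[
\cD_p=\{\mu\in\cP_p: h(\mu)>-\infty\}.
\]
Up to an additive constant, $h(\mu)$ equals $m_p(\mu)$ minus the relative entropy of $\mu$ with respect to the density proportional to $e^{-|t|^p}$. Hence $h$ is upper semicontinuous on $\cP_p$, and $h\le m_p+C$. By R\'enyi's theorem \cite{Renyi}, if $T$ has law $\mu\in\cD_p$, then
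\begin{equation}\label{eq:renyi}
H(\lfloor T/\delta\rfloor)+\log\delta\to h(\mu)\qquad\text{as }\delta=2^{-j}\to0 .
\end{equation}

\begin{definition}
A \emph{model} is a system
\[
X_i=f_i(X_1,\ldots,X_{i-1})+N_i,\qquad i=1,\ldots,d,
\]
where the $N_i$ are independent with laws $\nu_i\in\cD_p$, and $\E|X_i|^p<\infty$. The $f_i$ are its \emph{mechanisms}. Its graph has an edge $j\to i$ when $f_i$ depends on its $j$th argument. A \emph{causal order} is a topological order of this graph, and the \emph{reverse order} is $d,d-1,\ldots,1$. A model is \emph{smooth} if its mechanisms are infinitely differentiable and compactly supported.
\end{definition}

Given an order $\pi$, the \emph{residual} of $X_i$ is $X_i$ minus its conditional mean given its predecessors in $\pi$. Let $\mu_i$ be the conditional law of the residual given these predecessors. It is a random element of $\cP_p$, and $\bar\mu_i=\E\mu_i$ is the unconditional law of the residual.

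\begin{definition}
A functional $F:\cP_p\to[-\infty,\infty)$ is \emph{admissible} if it is upper semicontinuous and $F\le C(1+m_p)$ for some $C$. Its \emph{pooled score} and \emph{conditional score} are, respectively,
\[
\sum_{i=1}^d F(\bar\mu_i)\qquad\text{and}\qquad\sum_{i=1}^d\E F(\mu_i).
\]
A score is \emph{consistent on} $\cV\subseteq\cD_p$ if the causal orders minimize it in every model whose noise laws belong to $\cV$.
\end{definition}

In a causal order $\mu_i=\nu_i$, so both scores equal $\sum_iF(\nu_i)$. Note that ties are allowed, so consistency is a minimal requirement.

Variance, log-variance (both with $p=2$), and entropy are admissible. So is every functional $F(\mu)=\inf_\theta\int\ell_\theta\,d\mu$ in which each $\ell_\theta$ is continuous and $O(1+|t|^p)$. This covers absolute, Huber, and quantile losses, as well as likelihoods and proper scoring rules optimized over a family of such $\ell_\theta$. The pooled score fits one $\theta$ per variable. The conditional score lets $\theta$ depend on the predecessors, as in heteroscedastic or distributional regression.

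The first lemma is the known entropy constraint (cf.\ \cite{Kpotufe,Nowzohour,Fang}).

\begin{lemma}\label{lem:chain}
In every model and every order, $\bar\mu_i\in\cD_p$, $\mu_i\in\cD_p$ almost surely, and
\[
\sum_i h(\bar\mu_i)\ \ge\ \sum_i\E h(\mu_i)\ =\ \sum_i h(\nu_i).
\]
Equality holds if and only if each residual is independent of its predecessors.
\end{lemma}

\begin{IEEEproof}
The quantity $\E h(\mu_i)$ is the conditional entropy of $X_i$ given its predecessors, and it is less than $+\infty$ by the moment assumption. The chain rule, applied in the given order and in a causal order, shows that the last two sums both equal $h(X_1,\ldots,X_d)$. In particular, all their terms are finite. Finally, $h(\bar\mu_i)-\E h(\mu_i)$ is the mutual information between the residual and its predecessors.
\end{IEEEproof}

The second lemma allows us to work with discontinuous mechanisms.

\begin{lemma}\label{lem:smooth}
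Given a model with bounded mechanisms, there is a sequence of smooth models with the same noise laws and the following property. For every order and every admissible $F$, the upper limit of each of the two scores along the sequence is at most its value in the given model.
\end{lemma}

\begin{IEEEproof}
Choose uniformly bounded, smooth, compactly supported $f_i^k$ converging to $f_i$ almost everywhere. Let $q_k$ and $q$ be the joint densities, and identify $\nu_i$ with its density. Replacing one factor at a time gives
\[
\|q_k-q\|_1\le\sum_i\E\big\|\nu_i(\cdot-f_i^k(X_{<i}))-\nu_i(\cdot-f_i(X_{<i}))\big\|_1\to0,
\]
because translation is continuous in $L^1$. In all these models $|X_i|\le C+|N_i|$, so the convergence also holds with weight $1+|x|^p$.

Write $q_k(t,y)$ for the joint density of a variable and its predecessors. There are finitely many such marginals. After passing to a subsequence, we have for each of them
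\[
\int(1+|t|^p)\,|q_k(t,y)-q(t,y)|\,dt\to0
\]
for almost every $y$ and in $L^1(dy)$. Where the marginal density $q(y)$ is positive, the centered conditional laws $\mu_y^k$ therefore converge to $\mu_y$ in $W_p$. Moreover,
\[
q_k(y)F(\mu_y^k)\le C'\int(1+|t|^p)q_k(t,y)\,dt .
\]
The right side converges almost everywhere and in $L^1$, and its limit vanishes where $q(y)=0$. Fatou's lemma proves the assertion for each term of the conditional score.

Apply this conclusion to $F(\mu)=\pm\int\varphi\,d\mu$, where $\varphi$ is continuous and $O(1+|t|^p)$. It shows that $\bar\mu_i^k\to\bar\mu_i$ in $W_p$. Upper semicontinuity now gives the assertion for the pooled score.
\end{IEEEproof}

\section{Fundamental Limits of Reverse Prediction}

This section proves a converse to Lemma~\ref{lem:chain}. The mechanisms will encode earlier noises into later variables. A predictor that runs backward can then remove almost all of the noise, and its residual is the code symbol, whose law we may choose.

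\begin{theorem}\label{thm:realize}
Let $\nu_1,\ldots,\nu_m$ and $\rho_1,\ldots,\rho_m$ belong to $\cD_p$, and suppose that
\[
\sum_{k=1}^m h(\rho_k)\ge\sum_{k=1}^m h(\nu_k).
\]
Extend both lists periodically. For every $\eps>0$ there is $C<\infty$ with the following property. For every $d\ge3$, some model with noise laws $\nu_1,\ldots,\nu_d$ and bounded mechanisms satisfies, in the reverse order,
\[
\E\,W_p(\mu_i,\rho_i)^p\le\eps^p\quad(1<i<d),\qquad
\E\,m_p(\mu_i)\le C\quad(i=1,d).
\]
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Quantization.} Let $T_k$ have law $\rho_k$. Let $\beta_k$ be the law of $\lfloor N_k/\delta\rfloor$, and let $\alpha_k$ be the law of $\lfloor(1+\theta)T_k/\delta\rfloor$ clipped to a finite range of integers. Choose first $\theta>0$ small, then $\delta\le\eps/12$ small, and then the range large. Dilation increases $h$ by $\log(1+\theta)$, and the effect of clipping on $H$ vanishes as the range grows. By \eqref{eq:renyi}, we can thus arrange that
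\[
a_*:=\frac1m\sum_k H(\alpha_k)\ >\ b_*:=\frac1m\sum_k H(\beta_k),
\]
and that, for $A$ with law $\alpha_k$,
\begin{equation}\label{eq:quant}
W_p\big(\text{law of }\delta(A-\E A),\ \rho_k\big)\le\eps/2 .
\end{equation}

\emph{Step 2: The model.} For a law $\alpha$ on $\mathbb{Z}$, partition the unit interval, up to a null set, into intervals of lengths $\alpha(a)$. Let $\Psi_\alpha(a,\cdot)$ be the increasing affine map from the unit interval onto the interval of $a$. Then $\Psi_\alpha$ is almost everywhere invertible, and it carries $\alpha\otimes\mathrm{Unif}$ to $\mathrm{Unif}$.

Put $X_1=N_1$, and let $U_1$ be the distribution function of $\nu_1$ evaluated at $N_1$. For $1<i<d$, define $A_i,V_i,B_i,U_i,X_i$ successively by
\[
U_{i-1}=\Psi_{\alpha_i}(A_i,V_i),\qquad B_i=\lfloor N_i/\delta\rfloor,\qquad
U_i=\Psi_{\beta_i}(B_i,V_i),\qquad X_i=\delta A_i+N_i .
\]
Finally, put $X_d=MU_{d-1}+N_d$, with $M$ to be chosen. Inductively, $N_1,\ldots,N_{i-1}$ and $U_{i-1}$ are functions of $X_{<i}$. Hence this is a model with bounded mechanisms.

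Another induction shows that each $U_i$ is uniform, that $A_i$ has law $\alpha_i$, and that $A_i,V_i,N_i,\ldots,N_d$ are independent. The variables $X_{>i}$ and $A_{>i}$ are functions of $V_i,N_i,\ldots,N_d$. Therefore
\begin{equation}\label{eq:indep}
A_i\text{ is independent of }(N_i,X_{>i},A_{>i}).
\end{equation}
In particular, the $A_i$ are mutually independent.

\emph{Step 3: Backward decoding.} Start from $\widehat U_{d-1}=X_d/M$. For $i=d-1,\ldots,2$, define $\widehat B_i,\widehat V_i,\widehat A_i,\widehat U_{i-1}$ by
\[
\widehat U_i=\Psi_{\beta_i}(\widehat B_i,\widehat V_i),\qquad
\widehat A_i=\lfloor X_i/\delta\rfloor-\widehat B_i,\qquad
\widehat U_{i-1}=\Psi_{\alpha_i}(\widehat A_i,\widehat V_i).
\]
Undefined quantities are set to zero. Note that $\widehat B_i$ depends only on $X_{>i}$.

We have $\widehat B_i=B_i$ whenever $|\widehat U_i-U_i|<\beta_i(B_i)\min(V_i,1-V_i)$. In that case $\widehat A_i=A_i$, and
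\[
\widehat U_{i-1}-U_{i-1}=\frac{\alpha_i(A_i)}{\beta_i(B_i)}\,(\widehat U_i-U_i).
\]
The initial error is $N_d/M$. Consequently all the $\widehat B_i$ are correct if, for every $1<i<d$,
\begin{equation}\label{eq:success}
\log M>\log|N_d|+\sum_{j=i+1}^{d-1}\log\alpha_j(A_j)-\sum_{j=i}^{d-1}\log\beta_j(B_j)-\log\min(V_i,1-V_i).
\end{equation}
Put $g=(a_*-b_*)/3$ and $k=d-1-i$. The right side of \eqref{eq:success} is at most $\log|N_d|+Z_1+Z_2+Z_3$, where
\begin{align*}
Z_1&=\max_i\Big[\sum_{j=i+1}^{d-1}\log\alpha_j(A_j)+k(a_*-g)\Big],\\
Z_2&=\max_i\Big[-\sum_{j=i}^{d-1}\log\beta_j(B_j)-k(b_*+g)\Big],\\
Z_3&=\max_i\big[-\log\min(V_i,1-V_i)-kg\big].
\end{align*}
These variables do not depend on $M$.

Read backward, the $A_j$ form an initial segment of an independent sequence with periodic laws, which depend on $d$ only through $d\bmod m$. Along that infinite sequence, the first bracket tends to $-\infty$ almost surely by the strong law. Hence $Z_1$ is stochastically dominated by one of $m$ finite random variables. The same argument applies to $Z_2$. A union bound gives
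\[
\Pr(Z_3>t)\le2e^{-t}\sum_{k\ge0}e^{-kg}.
\]
It follows that for every $\eta>0$ there is an $M$, independent of $d$, for which all the $\widehat B_i$ are correct with probability at least $1-\eta$.

\emph{Step 4: The residuals.} Let $[t]_K$ denote $t$ clipped to $[-K,K]$, and put $\widehat N_i=[\delta\widehat B_i]_K$. Then
\[
\|N_i-\widehat N_i\|_p\le\|N_i-[N_i]_K\|_p+\delta+2K\eta^{1/p}\le\eps/4,
\]
if we choose $K$ large and then $\eta$ small. Let $E_i=N_i-\E[N_i\mid X_{>i}]$. Since $\widehat N_i$ is a function of $X_{>i}$, we have $\|E_i\|_p\le2\|N_i-\widehat N_i\|_p\le\eps/2$.

By \eqref{eq:indep}, the residual of $X_i$ is $\delta(A_i-\E A_i)+E_i$, and conditioning on $X_{>i}$ does not change the law of its first term. Together with \eqref{eq:quant}, this proves the assertion for $1<i<d$. The residuals of $X_1$ and $X_d$ have $\mathcal{L}_p$ norms at most $2\|N_1\|_p$ and $M+\|N_d\|_p$.
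\end{IEEEproof}

\section{Fundamental Limits of Scores}

We now determine how low the score of a wrong order can be. For admissible $F$ and $s\in\R$, define
\[
\Phi_F(s)=\inf\Big\{\frac1m\sum_{k=1}^mF(\rho_k):\ m\ge1,\ \rho_k\in\cD_p,\ \frac1m\sum_{k=1}^mh(\rho_k)\ge s\Big\}.
\]
This function is nondecreasing and less than $+\infty$, and $F\ge\Phi_F\circ h$ on $\cD_p$. Repeating two lists to a common length and concatenating them shows that it is midpoint convex. Hence it is either identically $-\infty$, or finite and convex.

\begin{theorem}\label{thm:value}
Let $F$ be admissible. The following statements hold for both of its scores.
\begin{itemize}
\item In every model, every order has score at least $d\,\Phi_F\big(\frac1d\sum_ih(\nu_i)\big)$.
\item Let $\nu_1,\ldots,\nu_m\in\cD_p$ have average entropy $s$, and let $t>\Phi_F(s)$ be real. For all large $d$, there is a smooth model with these noise laws, repeated periodically, in which the reverse order has score less than $dt$.
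\end{itemize}
In particular, over models with common noise law $\nu$, the infimum of the best score per variable is exactly $\Phi_F(h(\nu))$.
\end{theorem}

\begin{IEEEproof}
The first statement is trivial if $\Phi_F=-\infty$. Otherwise it follows from $F\ge\Phi_F\circ h$, Jensen's inequality, and Lemma~\ref{lem:chain}.

For the second, choose a list $(\rho_k)$ with average entropy at least $s$, and real numbers $t_k>F(\rho_k)$ with average $\bar t<t$. By repetition, we may assume that the lists $(\rho_k)$ and $(\nu_k)$ have the same length. There is $K<\infty$ such that
\[
F(\mu)\le t_k+K\,W_p(\mu,\rho_k)^p\qquad\text{for all }\mu\in\cP_p\text{ and all }k.
\]
Indeed, upper semicontinuity gives this near $\rho_k$, and the growth bound gives it elsewhere.

Apply Theorem~\ref{thm:realize} with $\eps$ so small that $\bar t+K\eps^p<t$. By convexity, $W_p(\bar\mu_i,\rho_i)\le\eps$ as well for $1<i<d$. The terms $i=1,d$ are bounded above independently of $d$. Both scores are therefore at most $d(\bar t+K\eps^p)+O(1)$, which is less than $dt$ for large $d$. Lemma~\ref{lem:smooth} preserves this strict inequality.
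\end{IEEEproof}

This leads to our main result.

\begin{theorem}\label{thm:main}
Let $\cV\subseteq\cD_p$ be nonempty, and let $F$ be admissible and finite on $\cV$. Either score of $F$ is consistent on $\cV$ if and only if there are $\lambda\ge0$ and $b\in\R$ such that
\begin{equation}\label{eq:criterion}
F(\rho)\ge\lambda h(\rho)+b\quad\text{for all }\rho\in\cD_p,\qquad\text{with equality for all }\rho\in\cV .
\end{equation}
The condition remains necessary if consistency is required only for smooth models.
\end{theorem}

\begin{IEEEproof}
Under \eqref{eq:criterion}, Lemma~\ref{lem:chain} shows that every order has score at least $\lambda\sum_ih(\nu_i)+db=\sum_iF(\nu_i)$. This proves sufficiency.

Conversely, assume consistency for smooth models. Let $\nu,\nu'\in\cV$ have entropies $s,s'$. Applying Theorem~\ref{thm:value} to the list $(\nu,\nu')$, with $d$ even, gives
\begin{equation}\label{eq:mid}
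\tfrac12F(\nu)+\tfrac12F(\nu')\le\Phi_F\big(\tfrac12s+\tfrac12s'\big).
\end{equation}
The case $\nu=\nu'$ shows that $\Phi_F$ is finite and that $F=\Phi_F\circ h$ on $\cV$. Then \eqref{eq:mid} and convexity force $\Phi_F$ to be affine between $s$ and $s'$. It is thus affine on the convex hull of $h(\cV)$, and has a supporting line $\lambda s+b$ that agrees with it there. Monotonicity gives $\lambda\ge0$. Finally, $F\ge\Phi_F\circ h\ge\lambda h+b$.
\end{IEEEproof}

Note that a failure persists in arbitrarily large graphs of bounded degree, obtained from independent copies of one failing model. The deficit is then proportional to $d$, so a sufficiently small penalty per edge does not remove it.

\subsection{Uniqueness of Entropy}

\begin{corollary}\label{cor:unique}
Let $F$ be admissible and finite on $\cD_p$. Either score of $F$ is consistent for all noise laws if and only if $F=\lambda h+b$ on $\cD_p$, with $\lambda\ge0$. In that case the conditional score is the same for all orders. If $\lambda>0$, the pooled score is minimized exactly by the orders in which each residual is independent of its predecessors.
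\end{corollary}

\begin{IEEEproof}
Take $\cV=\cD_p$ in Theorem~\ref{thm:main}, and apply Lemma~\ref{lem:chain}.
\end{IEEEproof}

Thus every such conditional score is either sometimes wrong or always uninformative. Among pooled scores, only entropy avoids both outcomes.

These failures do not depend on the reverse order being a second valid additive noise model. To exclude that possibility, append to a failing model an independent pair $X'=N'$, $X''=f(X')+N''$. Take Gaussian noises and an even, nonzero, smooth, compactly supported $f$. The reverse residual of $X'$ is $X'$ itself, which is not independent of $X''$. The pair changes the scores by a constant, whereas the deficit grows with $d$.

\subsection{Special Cases}

Let $\ell$ be continuous, with $\ell(0)=0$ and $\ell(t)>0$ for $t\ne0$. Assume that $c|t|^q\le\ell(t)\le C|t|^p$ for $|t|\ge1$, where $c,q>0$. Regression under $\ell$ assigns to an order the score
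\begin{equation}\label{eq:loss}
\sum_i\inf_{g_i}\E\,\ell\big(X_i-g_i(\text{predecessors of }X_i)\big).
\end{equation}
This is the conditional score of $F_\ell(\mu)=\min_a\int\ell(t-a)\,d\mu(t)$, as one sees by selecting nearly optimal rational shifts. For $\lambda>0$, let $\gamma_\lambda$ be the law with density $e^{-\ell/\lambda}/z_\lambda$.

\begin{corollary}\label{cor:loss}
The score \eqref{eq:loss} is consistent on a nonempty $\cV$ if and only if $\cV$ consists of a single law, which is a translate of some $\gamma_\lambda$. Over models with common noise law $\nu\in\cD_p$, the infimum of the best score per variable is $\int\ell\,d\gamma_\lambda$, where $h(\gamma_\lambda)=h(\nu)$.
\end{corollary}

\begin{IEEEproof}
On $\cD_p$, the functional $F_\ell$ is positive and has infimum zero. Hence \eqref{eq:criterion} cannot hold with $\lambda=0$. For $\lambda>0$, nonnegativity of relative entropy gives
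\begin{equation}\label{eq:gibbs}
F_\ell(\rho)\ge\lambda h(\rho)-\lambda\log z_\lambda ,
\end{equation}
with equality exactly for the centered translate of $\gamma_\lambda$. Theorem~\ref{thm:main} now proves the first assertion.

The entropy $h(\gamma_\lambda)$ is continuous in $\lambda$. As $\lambda\to\infty$, it is at least $\log z_\lambda\to\infty$. As $\lambda\to0$, it tends to $-\infty$, because the second moment of $\gamma_\lambda$ tends to zero. So $h(\gamma_\lambda)=h(\nu)$ for some $\lambda$. For this $\lambda$, \eqref{eq:gibbs} and its equality case give $\Phi_{F_\ell}(h(\nu))=\int\ell\,d\gamma_\lambda$. Apply Theorem~\ref{thm:value}.
\end{IEEEproof}

For a common noise law $\nu$, we obtain the following.
\begin{itemize}
\item When $\ell(t)=|t|^p$, consistency requires a density proportional to $e^{-|t|^p/\lambda}$, for example Laplace noise when $p=1$. The worst-case score per variable is
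\[
\frac{e^{ph(\nu)}}{pe\,[2\Gamma(1+1/p)]^p}.
\]
This is the $p$th power of the prediction bound of \cite{Fang}, evaluated at entropy $h(\nu)$.
\item When $\ell(t)=t^2$, consistency holds exactly for Gaussian noise. The worst-case score per variable is the entropy power $e^{2h(\nu)}/(2\pi e)$. Its ratio to the causal score is $e/\pi$ for Laplace noise, $6/(\pi e)$ for uniform noise, and $e/(2\pi)$ for centered exponential noise.
\item When $F=\log\var$, we have $\Phi_F(s)=2s-\log(2\pi e)$. The worst-case deficit per variable is twice the relative entropy of $\nu$ with respect to the Gaussian of the same variance. This gives the exact size of the failure found in \cite{Schultheiss}.
\end{itemize}

\section{Fundamental Limits of Least Squares in Linear Models}

The mechanisms of Section~III vary rapidly, even after smoothing. We now show that linear mechanisms suffice for least squares. Throughout this section $p=2$, and all noises have law $\nu\in\cD_2$ with variance $\sigma^2$. For a directed acyclic graph $G'$ with parent sets $\mathrm{pa}(i)$, define
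\[
\LS(G')=\sum_i\mmse(X_i\mid X_{\mathrm{pa}(i)}),\qquad
\mmse(X\mid Y)=\E\big(X-\E[X\mid Y]\big)^2 .
\]
An order is identified with its complete acyclic graph.

\subsection{Reversal of Weak Edges}

The Fisher information of $\nu$ is
\[
J=\sup_\varphi\frac{(\int\varphi'\,d\nu)^2}{\int\varphi^2\,d\nu},
\]
where $\varphi$ ranges over compactly supported $C^1$ functions with nonzero denominator \cite[Ch.~4]{Huber}. If $J<\infty$, the square root of the density belongs to the Sobolev space $H^1(\R)$, and its derivative has squared norm $J/4$. By the Cram\'er--Rao inequality, $\sigma^2J\ge1$, with equality only for Gaussian $\nu$.

\begin{theorem}\label{thm:weak}
Let $G$ be any directed acyclic graph, and let $\Theta_{ij}\ne0$ exactly when $j\to i$ is an edge. Consider $X=\eps\Theta X+N$, with $\nu$ non-Gaussian.
\begin{itemize}
\item For all small $\eps>0$, every noncausal order has a strictly smaller least-squares score than the causal orders.
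\item Suppose also that $J<\infty$ and $m_4(\nu)<\infty$. Then, for every acyclic $G'$,
\begin{equation}\label{eq:expansion}
\LS(G')=d\sigma^2+\eps^2\sigma^2\Big[\sum_{\mathrm{missing}}\Theta_{ij}^2-(\sigma^2J-1)\sum_{\mathrm{reversed}}\Theta_{ij}^2\Big]+o(\eps^2).
\end{equation}
The sums run over the edges of $G$ whose endpoints are nonadjacent in $G'$, and over those reversed in $G'$. If $0<\kappa<\sigma^4J\min_{j\to i}\Theta_{ij}^2$ and $|G'|$ denotes the number of edges, then for small $\eps$ the unique minimizer of $\LS(G')+\kappa\eps^2|G'|$ is $G$ with every edge reversed.
\end{itemize}
\end{theorem}

The proof rests on a weak-signal expansion. Analogous expansions for mutual information are classical \cite{Prelov}.

\begin{proposition}\label{prop:weak}
Let $N$ and $Z$ be independent vectors with independent entries of law $\nu$. Let $K_\eps\to K$ be matrices and $c_\eps\to c$ vectors. Put $Y=N+\eps K_\eps Z$ and $v_\eps=\var(\E[c_\eps\cdot Z\mid Y])$. Then, for every finite $J'<J$,
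\[
\liminf_{\eps\to0}v_\eps/\eps^2\ge\sigma^4J'|Kc|^2 .
\]
If $J$ and $m_4(\nu)$ are finite, then $v_\eps/\eps^2\to\sigma^4J|Kc|^2$.
\end{proposition}

\begin{IEEEproof}
For the first assertion, assume $Kc\ne0$. Given a test function $\varphi$, put $g(y)=\sum_k(Kc)_k\varphi(y_k)$. Since $\E[(c_\eps\cdot Z)g(N)]=0$, dominated convergence gives
\[
\E[(c_\eps\cdot Z)g(Y)]=\eps\sigma^2|Kc|^2\int\varphi'\,d\nu+o(\eps).
\]
Also, $\var g(Y)\to\var g(N)\le|Kc|^2\int\varphi^2\,d\nu$. Apply the Cauchy--Schwarz inequality and optimize over $\varphi$.

For the second assertion, let $r$ be the square root of the density of $N$. As a product of functions in $H^1(\R)$, it is bounded and continuous, and $\|a\cdot\nabla r\|_2^2=J|a|^2/4$. Put $r_z(y)=r(y-\eps K_\eps z)$ and $\bar r=(\E r_Z^2)^{1/2}$, so that $\bar r^2$ is the density of $Y$. With $Z'$ an independent copy of $Z$, define
\[
q_\eps=\eps^{-1}\big(c_\eps\cdot(Z-Z')\big)(r_Z-r_{Z'}),\qquad
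q=-\big(c\cdot(Z-Z')\big)\big(K(Z-Z')\cdot\nabla r\big).
\]
For fixed $Z,Z'$, we have $q_\eps\to q$ in $L^2(dy)$, with norms at most $C|Z-Z'|^2$. The fourth moment assumption therefore gives $\E\|q_\eps-q\|_2^2\to0$.

By symmetry in $Z,Z'$ and the fact that $\E Z=0$,
\[
\E[(c_\eps\cdot Z)r_Z^2]=\tfrac12\E\big[\big(c_\eps\cdot(Z-Z')\big)(r_Z^2-r_{Z'}^2)\big]=\eps\,\E[r_Zq_\eps].
\]
Hence, with the convention $0/0=0$,
\[
v_\eps/\eps^2=\big\|\E[(r_Z/\bar r)\,q_\eps]\big\|_2^2 .
\]
Since $\E(r_Z/\bar r)^2\le1$ at every $y$, replacing $q_\eps$ by $q$ changes this norm by $o(1)$.

Where $r(y)>0$, the ratio $r_Z(y)/\bar r(y)$ tends to one in mean square. On $\{r=0\}$, we have $\nabla r=0$, and thus $q=0$, almost everywhere. So $\E[(r_Z/\bar r)q]\to\E q$ almost everywhere, with square-integrable majorant $(\E q^2)^{1/2}$. Finally, $\E q=-2\sigma^2Kc\cdot\nabla r$, whose squared norm is $\sigma^4J|Kc|^2$.
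\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:weak}]
Write $X=LN$, where $L=(I-\eps\Theta)^{-1}=I+\eps\Theta+O(\eps^2)$ is unit lower triangular. Fix $i$ and a set $S$ not containing $i$, and let $T$ be the complement of $S$. Observing $X_S$ is equivalent to observing
\[
Y=L_{SS}^{-1}X_S=N_S+\eps K_\eps N_T,\qquad K_\eps=\Theta_{ST}+O(\eps).
\]
Moreover, $X_i=L_{iS}Y+c_\eps\cdot N_T$, where $c_\eps=L_{iT}-\eps L_{iS}K_\eps$.

Acyclicity gives $\Theta_{ij}\Theta_{ji}=0$, so the $i$th entry of $c_\eps$ is $1+O(\eps^3)$. The other entries are $\eps\Theta_{ij}+O(\eps^2)$. Since $\mmse(X_i\mid X_S)=\sigma^2|c_\eps|^2-v_\eps$, Proposition~\ref{prop:weak} yields, under the additional assumptions,
\[
\mmse(X_i\mid X_S)=\sigma^2+\eps^2\sigma^2\sum_{j\notin S}\Theta_{ij}^2-\eps^2\sigma^4J\sum_{k\in S}\Theta_{ki}^2+o(\eps^2).
\]
Summing over $i$ proves \eqref{eq:expansion}.

Without the additional assumptions, the same calculation gives \eqref{eq:expansion} as an upper bound, with any finite $J'<J$ in place of $J$. Choose $J'>1/\sigma^2$. A noncausal order misses no edge and reverses at least one, while a causal order has score $d\sigma^2$. This proves the first statement.

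For the penalized score, consider the coefficient of $\eps^2$. An edge of $G$ contributes $\sigma^2\Theta_{ij}^2$ if it is missing, $\kappa$ if it is kept, and $\kappa-\sigma^2(\sigma^2J-1)\Theta_{ij}^2$ if it is reversed. The last value is strictly the smallest. Every other edge contributes $\kappa>0$. The reversal of $G$ is acyclic and there are finitely many graphs, so the conclusion follows.
\end{IEEEproof}

\subsection{Attainment of the Entropy Power}

Weak edges give a small deficit. Larger linear models give the largest possible one.

\begin{theorem}\label{thm:linear}
For every $\nu\in\cD_2$,
\[
\inf\frac1d\LS(\text{reverse order})=\frac{e^{2h(\nu)}}{2\pi e},
\]
where the infimum is over all $d$ and all linear models with common noise law $\nu$.
\end{theorem}

We need two propositions. The first controls the geometric mean of the prediction errors, and the second makes these errors equal.

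\begin{proposition}\label{prop:polar}
For every $\eta>0$, there are $m$ and an orthogonal $m\times m$ matrix $Q$ such that $Y=QN$ satisfies
\[
\frac1m\sum_{k=1}^m\log\mmse(Y_k\mid Y_{>k})\le2h(\nu)-\log(2\pi e)+\eta .
\]
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: Smoothing.} Add independent Gaussian noise of variance $\tau^2$ to each entry of $N$. For any $Q$, this cannot decrease the prediction errors, since revealing the added noise restores the original problem. The entropy of the smoothed law is at least $h(\nu)$, and tends to $h(\nu)$ as $\tau\to0$ by upper semicontinuity. We may therefore assume that $\nu$ has such a Gaussian component.

For orthogonal $Q$, the Gaussian component of $Y_k$ is independent of the rest of $Y_k$ together with $Y_{>k}$. Thus every conditional law of $Y_k$ given $Y_{>k}$ is a convolution with a Gaussian of variance $\tau^2$. The densities of these laws are uniformly bounded and uniformly Lipschitz, and their entropies are at least $\frac12\log(2\pi e\tau^2)$.

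\emph{Step 2: Recursion.} Put $a=4/5$ and $b=3/5$. At level zero, take $Y=N_1$. Given independent copies $Y,Y'$ of the vector at level $j$, define the vector at level $j+1$ by
\[
\widetilde Y_{2k}=aY_k+bY_k',\qquad\widetilde Y_{2k-1}=-bY_k+aY_k' .
\]
Level $j$ is an orthogonal transform of $2^j$ independent noises. Let $\mu_{j,k}$ be the centered conditional law of $Y_k$ given $Y_{>k}$ at that level, and put $v_{j,k}=\E\var(\mu_{j,k})$.

For independent $E,E'$ with laws $\mu,\mu'\in\cP_2$, define
\[
\Delta(\mu,\mu')=\E\big(\E[-bE+aE'\mid aE+bE']\big)^2 .
\]
Let $\Delta_{j,k}$ be its expectation over two independent copies of $\mu_{j,k}$. Knowing $\widetilde Y_{>2k}$ is equivalent to knowing $(Y_{>k},Y'_{>k})$, so
\[
v_{j+1,2k}=v_{j,k},\qquad v_{j+1,2k-1}=v_{j,k}-\Delta_{j,k}.
\]
The average of $v_{j,k}$ over $k$ is therefore nonincreasing and nonnegative. It follows that the average of $\Delta_{j,k}$ tends to zero.

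Now put
\[
D_{j,k}=\tfrac12\log(2\pi e\,v_{j,k})-\E h(\mu_{j,k}).
\]
These numbers are nonnegative and, by Step~1, uniformly bounded. We claim that $D_{j,k}\to0$ along every sequence of indices on which $\Delta_{j,k}\to0$. Given the claim, Markov's inequality shows that the average of $D_{j,k}$ tends to zero. By the chain rule, the average of $\E h(\mu_{j,k})$ is $h(\nu)$, and the proposition follows.

\emph{Step 3: Compactness.} Split each noise into a bounded centered part and a remainder with small variance. Each residual then splits into a part with uniformly bounded fourth moment and a part with uniformly small variance. Hence the squared residuals are uniformly integrable, and there are radii $R_l$ with
\[
\sup_{j,k}\E\int_{|t|>R_l}t^2\,d\mu_{j,k}\le4^{-l},\qquad l\ge1 .
\]
The set of $\mu$ with $\int_{|t|>R_l}t^2\,d\mu\le K2^{-l}$ for all $l$ is relatively compact in $\cP_2$. It contains $\mu_{j,k}$ with probability at least $1-1/K$. Thus the laws of the $\mu_{j,k}$ are tight.

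To prove the claim, it is enough to consider a sequence on which $\Delta_{j,k}\to0$ and these laws converge to a law $\Lambda$ on $\cP_2$. By uniform integrability, $v_{j,k}\to\int\var(\mu)\,d\Lambda(\mu)$.

\emph{Step 4: The limit is one Gaussian.} We have
\[
\Delta(\mu,\mu')=\sup_\psi\E\big[2(-bE+aE')\psi(aE+bE')-\psi(aE+bE')^2\big],
\]
where $\psi$ is bounded and continuous. So $\Delta$ is lower semicontinuous. Its zero set is therefore closed and has full $\Lambda\otimes\Lambda$ measure. Consequently, $\Delta(\mu,\mu')=0$ for all $\mu,\mu'$ in the support of $\Lambda$.

Take $\mu'=\mu$, with characteristic function $\phi$, and put $u=\phi'/\phi$ near zero. The identity $\E[(-bE+aE')e^{it(aE+bE')}]=0$ gives
\[
\frac{u(at)}{at}=\frac{u(bt)}{bt}.
\]
Since $b/a<1$, iteration gives $u(t)/t=u'(0)=-\var(\mu)$ for small $t$. Thus $\mu$ has the moments of a Gaussian, and is Gaussian. For two laws in the support, $\Delta(\mu,\mu')=0$ forces the covariance $ab(\var(\mu')-\var(\mu))$ to vanish. Hence $\Lambda$ is concentrated on a single Gaussian, of variance $v=\lim v_{j,k}\ge\tau^2$.

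By Skorokhod's representation, we may assume that $\mu_{j,k}$ converges to this Gaussian almost surely. The densities are uniformly Lipschitz, so they converge pointwise. Let $C$ bound them. Fatou's lemma, applied to the nonnegative integrands $q\log(C/q)$, gives
\[
\liminf\E h(\mu_{j,k})\ge\tfrac12\log(2\pi e\,v).
\]
This proves the claim.
\end{IEEEproof}

\begin{proposition}\label{prop:equal}
Let $E_1,\ldots,E_m$ be centered and uncorrelated, with variances $v_1\ge\cdots\ge v_m>0$ whose geometric mean is $v$. There is a unit lower triangular matrix $C$ such that, for $Y=CE$, the best linear prediction of each $Y_k$ from $Y_{>k}$ has mean squared error $v$.
\end{proposition}

\begin{IEEEproof}
Put $w_k=v_k\cdots v_m/v^{m-k}$, so that $w_k\le v$ and $w_1=v$. Let $Y_1=E_1$. For $k\ge2$, let $Y_k=E_k+c_kE_{k-1}$, where $c_k^2v_{k-1}=v-w_k$.

We show by downward induction that the linear residual of $E_k$ on $Y_{>k}$ has variance $w_k$. This holds for $k=m$. Suppose it holds for some $k\ge2$. Since $E_{k-1}$ is uncorrelated with $E_k$ and $Y_{>k}$, the linear residual of $Y_k$ has variance $w_k+c_k^2v_{k-1}=v$. The linear residual of $E_{k-1}$ on $Y_{\ge k}$ then has variance
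\[
v_{k-1}-c_k^2v_{k-1}^2/v=v_{k-1}w_k/v=w_{k-1}.
\]
The induction ends with $w_1=v$, which is the assertion for $Y_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
The lower bound is contained in Corollary~\ref{cor:loss}. For the upper bound, note that linear models are exactly the unit lower triangular transforms of the noise vector.

Take $Q$ from Proposition~\ref{prop:polar}. Permuting its columns does not change the law of $QN$. By Gaussian elimination with column pivoting, we may thus assume that $Q=UL$, with $U$ upper triangular and $L$ unit lower triangular. For the linear model $X=LN=U^{-1}Y$, we have
\[
v_k:=\mmse(X_k\mid X_{>k})=U_{kk}^{-2}\,\mmse(Y_k\mid Y_{>k}).
\]
These errors are positive because $X$ has a density. Since $|\det U|=1$, their geometric mean satisfies $v\le e^{2h(\nu)+\eta}/(2\pi e)$.

Take independent copies $X^{(1)},\ldots,X^{(T)}$, and place $X_k^{(t)}$ in group $t+k$. Order the groups by increasing index, and order each group by decreasing $v_k$. Each variable is its own noise plus a combination of noises from earlier groups. All but at most $2m$ of the groups are full, that is, contain one variable for each $k$.

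The members of a group come from different copies. Their residuals given all later groups are therefore independent, with variances $v_k$. Apply the matrix $C$ of Proposition~\ref{prop:equal} to each full group. The whole vector remains a unit lower triangular transform of the noises, and the information contained in each group is unchanged.

To predict a member of a full group in the reverse order, subtract the conditional means given the later groups. Then use linear prediction from the later members of its own group. The mean squared error is $v$. The remaining groups contribute at most $2m\sum_kv_k$ in total. Let $T\to\infty$, and then $\eta\to0$.
\end{IEEEproof}

\subsection{Relation to the Loh--B\"uhlmann Theorem}

In a linear model, the product of the \emph{linear} residual variances is $\sigma^{2d}$ in every order, since it is the determinant of the covariance matrix. Their average is therefore at least $\sigma^2$, which explains the guarantee of \cite{Loh}. With unrestricted regression, the conserved quantity is entropy, and the bound falls to the entropy power. Theorem~\ref{thm:linear} shows that the whole gap between these two bounds can be realized.

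\section{Conclusion}

We have characterized the admissible regression scores that are minimized by the causal order, for every family of noise laws, and have computed the worst-case value of each score. Entropy is the only nontrivial score that is consistent for all noise laws. Nonparametric least squares requires Gaussian noise, even when the noises are identically distributed and the mechanisms are linear.

The results concern population scores that add one functional over the variables. They do not apply to independence tests or to greedy procedures such as that of \cite{Gao}. It remains to determine the worst-case deficit for a fixed number of variables, and under a fixed bound on the degrees or on the Lipschitz constants of the mechanisms.

\end{document}
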